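# QoS Routing by the Primal Simplex Method: A Short Proof of the Pivot Bound for the NBS Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*— The constrained shortest path problem asks for a cheapest path whose delay is within a given bound, in a directed network with positive integer link costs and delays. Xiao, Thulasiraman, and Xue solved its linear programming relaxation, after a parity transformation of the delays, by a primal simplex algorithm called NBS. They showed that NBS stops within $2n^3D^2C$ pivots, where $n$ is the number of nodes and $D$ and $C$ are the largest link delay and link cost. We give a short, self-contained proof of this theorem for the same algorithm and under the same assumptions. The proof treats basic solutions as mixtures of paths. It needs no formula for the pivot direction, no enumeration of the ways in which two cycles can meet, and no estimate of step lengths or reduced costs. It also lowers the constant from $2$ to $1/4$.**

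***Index Terms*— Constrained shortest path, QoS routing, simplex method, degeneracy, pseudo-polynomial algorithms.**

## I. Introduction

A route that carries real-time traffic has to meet a delay requirement, and among such routes a cheap one is preferred. This basic task of Quality of Service (QoS) routing is the Constrained Shortest Path (CSP) problem. It is NP-hard [13], and it is commonly attacked by approximation schemes [6] or through its Linear Programming (LP) relaxation. Handler and Zang [5], Mehlhorn and Ziegelmann [10], and Jüttner et al. [8] solved the relaxation from the dual side.

Xiao, Thulasiraman, and Xue [14] took the primal side. Their main result [14, Theorem 5] is that their Network Based Simplex (NBS) algorithm stops within $2n^3D^2C$ pivots and therefore runs in pseudo-polynomial time. Their proof has three stages. It computes the pivot direction explicitly, in three cases. It then finds a leaving variable by going through the relative positions of two cycles. Finally, it bounds from below the positive flows, the reduced costs, and the step lengths, and so the gain of each pivot.

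The closest later work known to us is that of Holzhauser, Krumke, and Thielen [7], who proved a pseudo-polynomial bound for a network simplex method for budget-constrained flows. They too use an explicit two-cycle pivot formula and a case analysis for the leaving link. The general bounds of Kitahara and Mizuno [9] and of Black, Kafer, and Sanità [2] concern particular pivot rules, which NBS need not follow.

In this paper we replace each of the three stages by a short observation.

1. A pivot is nondegenerate as soon as *some* feasible solution uses the entering variable and otherwise only basic variables. A mixture of at most two paths provides one.
2. Unless the slack variable can leave, the *first* link to empty along a flow path can leave, because flow still reaches its tail and must have another way out.
3. The costs of the solutions visited are distinct fractions with small denominators, so it is enough to count them.

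Several ingredients are borrowed. The algorithm, the parity transformation, and the two shapes of a basic solution are from [14]. So are the arguments that exclude directed cycles and that give nonnegative reduced costs after the Dijkstra step. We prove everything we use from that paper. Our invariant and our choice of a first blocking link adapt Cunningham's strongly feasible bases [4]. The view of the relaxation in terms of mixtures of paths underlies [5] and [10]. The count of basic variables in Lemma 1 is familiar from constrained Markov decision processes [12]. Controlling the costs of basic solutions through their denominators is a textbook device [11, Chapter 8].

Section II states the problem and the algorithm. Section III describes the basic solutions, and Section IV treats one iteration. Section V proves the theorem, and Section VI is a summary.

## II. The Relaxed Problem and the NBS Algorithm

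### A. LP Formulation

Let $G(V,E)$ be a directed network with $n$ nodes, a source $s$, a destination $t\neq s$, and a positive integer delay bound $\Delta$. Each link $(u,v)$ has a positive integer cost $c_{uv}$ and a positive integer delay $d_{uv}$. Paths are directed and simple, and we identify a path with its incidence vector. Its cost and delay are written $c(p)$ and $d(p)$. As in [14], every node is assumed to have a path to $t$.

Following [14], we double all delays and replace $\Delta$ by $2\Delta+1$. This does not change which paths meet the bound. From now on delays are even and $\Delta$ is odd, so

$$d(p)\neq\Delta\quad\text{for every path }p. \tag{1}$$

Let $C$ and $D$ be the largest link cost and link delay after this transformation. The relaxed problem, with slack variable $w$, is as follows.

**RELAX-TCSP:** Minimize $cx$ over $x\ge 0$ and $w\ge0$, subject to

$$\sum_{(u,v)\in E}x_{uv}-\sum_{(v,u)\in E}x_{vu}=\begin{cases}1,&u=s,\\0,&u\ne s,t,\end{cases} \tag{2}$$

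$$dx+w=\Delta. \tag{3}$$

There are $n$ equations. We use flow decomposition in the following form [1, Chapter 3]: if $x\ge0$ satisfies (2) and its support has no directed cycle, then $x$ is a convex combination of $s$-$t$ paths in its support.

### B. The Simplex Method

We identify each link with its variable. A *basis* $B$ is a set of $n$ variables whose columns in (2)–(3) are linearly independent. It is *feasible* if the unique solution of (2)–(3) that vanishes outside $B$ is nonnegative. The links in $B$ form a graph $G_B$ on $V$. The *potentials* $y_u$ (with $y_t=0$) and $\gamma$ are determined by requiring the *reduced costs*

$$r(u,v)=c_{uv}+\gamma d_{uv}+y_v-y_u,\qquad r(w)=\gamma$$

to vanish on $B$. A variable is *eligible* if its reduced cost is negative. We need two standard facts about a feasible basis $B$ [3].

**(S1)** If no variable is eligible, then $B$ is optimal.

**(S2)** Let $e$ be eligible. The solutions of (2)–(3) that vanish outside $B+e$ form a line, parametrized by the value $\theta$ of $e$, and the cost strictly decreases with $\theta$. The *pivot on $e$* moves to the largest feasible $\theta$, which exists here because feasible solutions have nonnegative cost. At least one variable of $B$ is *blocking*, meaning that it decreases with $\theta$ and ends at zero. Exchanging any blocking variable for $e$ gives a feasible basis for the new solution.

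The pivot is *nondegenerate* if it ends with $\theta>0$. In that case the cost drops, and the blocking variables are exactly those that pass from a positive value to zero.

### C. The Algorithm

Let $P$ denote the set of nodes that lie on $s$-$t$ paths of the current $G_B$.

**Algorithm 1** NBS [14]

1) *Initialize.* Let $B$ consist of $w$ and a tree of minimum delay paths from all nodes to $t$. If the $s$-$t$ path of this tree has delay above $\Delta$, report infeasibility and stop.

2) *Select.* If $\gamma<0$, let $e=w$. Otherwise let $e$ be any eligible link with tail in $P$, if there is one.

3) *Rebuild, if Step 2 found nothing.* Run Dijkstra's algorithm backward from $P$, with the positive lengths $c_{uv}+\gamma d_{uv}$, to compute labels $y'$ such that $y'_v=y_v$ for $v\in P$ and
$$y'_u=\min_{(u,v)\in E}\{c_{uv}+\gamma d_{uv}+y'_v\}\quad\text{for }u\notin P. \tag{4}$$
Replace the basic links with tails outside $P$ by one minimizing link for each $u\notin P$. Try Step 2 once more, and stop if it again finds nothing.

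4) *Pivot on $e$.* Remove a blocking variable that is either $w$ or a link whose tail has another outgoing link in $B+e$. Return to Step 2.

In [14, Section VI-B] the candidates for leaving are listed case by case. They are $w$, the basic links out of the tail of $e$, and the basic links out of the node where the flow branches. By Lemma 1 below, Step 4 describes the same candidates. We allow every choice that Steps 2–4 leave open.

## III. Structure of the Basic Solutions

The analysis rests on one invariant.

*Definition 1:* A feasible basis $B$ is *proper* if $G_B$ has no directed cycle and every node other than $t$ has an outgoing link in $G_B$.

If Step 1 does not report infeasibility, its basis is proper. In a proper basis, following basic links from any node must end at $t$. Hence $P$ is the set of nodes reachable from $s$ in $G_B$, and no basic link goes from $P$ to $V\setminus P$.

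*Lemma 1:* Let $B$ be proper, with flow $x$. Then each node outside $P$ has exactly one outgoing basic link, and one of the following holds.

a) $w\in B$, and $x=p$ for an $s$-$t$ path $p$ with $d(p)<\Delta$.

b) $w\notin B$, and $x=\lambda p+(1-\lambda)q$ for $s$-$t$ paths $p$ and $q$ with $d(p)<\Delta<d(q)$, where

$$\lambda=\frac{d(q)-\Delta}{d(q)-d(p)}. \tag{5}$$

*Proof:* One outgoing link for each node other than $t$ accounts for $n-1$ of the $n$ basic variables. The remaining variable is either $w$ or a second link out of a single *branching node*. So $G_B$ has one $s$-$t$ path in the first case and at most two in the second, and $x$ is a convex combination of these paths.

In the first case, (1) and (3) give a). In the second case $dx=\Delta$. By (1) there must then be two paths, with delays on opposite sides of $\Delta$. This gives b) and shows that the branching node lies in $P$. ■

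## IV. Analysis of an Iteration

### A. The Pivot

*Lemma 2:* Let $B$ be proper and let $e$ be selected by Step 2. Then the pivot on $e$ is nondegenerate, a leaving variable as in Step 4 exists, and every such choice gives a proper basis.

*Proof:* *The links of $B+e$ contain no directed cycle.* This is clear if $e=w$. Otherwise $\gamma\ge0$, so the reduced costs around a directed cycle $W$ would sum to $c(W)+\gamma d(W)>0$. But no link of $B+e$ has positive reduced cost.

*The pivot is nondegenerate.* By (S2), it suffices to find a feasible solution that vanishes outside $B+e$ and gives $e$ a positive value. If $e=w$, take the path $p$ of Lemma 1, whose slack is positive. If $e$ is a link, follow $G_B$ from $s$ to the tail of $e$, cross $e$, and follow $G_B$ to $t$. Since there is no directed cycle, this is a path $\pi$. In case a), move a small amount of flow from $p$ to $\pi$ and let the positive slack absorb the change in delay. In case b), $d(\pi)\ne\Delta$ by (1). Mix $\pi$ with whichever of $p$ and $q$ has its delay on the other side of $\Delta$, in the proportion that gives delay $\Delta$.

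*A leaving variable exists.* If $w$ is blocking, it may leave. Otherwise some link is blocking. It carried positive flow, so it lies on one of the paths of Lemma 1. Let $f$ be the first blocking link on that path. Either $f$ starts at $s$, or the link before $f$ still carries flow after the pivot. In both cases (2) shows that flow still leaves the tail of $f$. As $f$ is now empty, this flow uses another link of $B+e$. So $f$ may leave.

Finally, a removal allowed by Step 4 never takes away the last outgoing link of a node. The new basis is therefore proper. ■

### B. The Rebuild

*Lemma 3:* Step 3 turns a proper basis $B$ into a proper basis $B'$ with the same solution and the same set $P$. No link with tail outside $P$ is eligible for $B'$.

*Proof:* By Lemma 1, $B'$ has $n$ variables. The retained links have both ends in $P$, so the retained columns vanish in the rows of the nodes outside $P$. The label $y'$ strictly decreases along each new link. Hence, when those rows are ordered by $y'$, the new columns form in them a triangular matrix with unit diagonal. The retained columns are independent, so $B'$ is a basis. All positive variables and all basic links with tails in $P$ are retained, so the solution and $P$ are unchanged.

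The pair $(y',\gamma)$ gives every variable of $B'$ reduced cost zero, so it is the potential vector of $B'$. Since $\gamma\ge0$, the label $y'$ strictly decreases along every link of $B'$, and there is no directed cycle. Every node other than $t$ still has an outgoing link, so $B'$ is proper. The last assertion is (4). ■

## V. Complexity Analysis

*Theorem 1:* Suppose that link costs and delays are positive integers, that every node has a path to $t$, and that some $s$-$t$ path meets the delay bound. Whatever choices are made in Steps 2–4, NBS stops at an optimal solution of RELAX-TCSP after at most $n^3D^2C/4$ pivots, all of them nondegenerate. Its running time is pseudo-polynomial.

*Proof:* By Lemmas 2 and 3, every basis is proper, every pivot is nondegenerate and lowers the cost, and a rebuild leaves the cost unchanged. So the number of pivots is less than the number of different costs that proper bases can have.

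Put $K=(n-1)D/2$. By Lemma 1, the cost of a proper basis is a weighted average of path costs, so it lies in $(0,nC]$. It has the form $j/(2k)$, where $j$ and $k$ are integers and $1\le k\le K$. Indeed, we may take $k=1$ in case a), and $2k=d(q)-d(p)$ in case b), by (5). For each $k$ there are $2knC$ such fractions in $(0,nC]$. Since $D\ge2$, we have $K+1\le nD/2$. The number of different costs is therefore at most

$$\sum_{k=1}^{K}2knC=nC\,K(K+1)\le\frac{n^3D^2C}{4}.$$

The algorithm stops only when Step 2 fails just after a rebuild. At that point neither $w$ nor any link with tail in $P$ is eligible, and by Lemma 3 no other link is. The solution is optimal by (S1).

Each iteration involves at most one run of Dijkstra's algorithm, a bounded number of passes over the links, and a bounded number of linear systems with a basis matrix. It thus takes polynomial time, and every iteration but the last contains a pivot. ■

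Theorem 1 contains the bound $2n^3D^2C$ of [14, Theorem 5]. This remains true if the delay in that bound is read as the largest delay $D_0=D/2$ before the transformation, since our bound equals $n^3D_0^2C$. On an infeasible instance the algorithm stops in Step 1 without pivoting.

## VI. Summary

We have proved the pseudo-polynomial pivot bound for the NBS algorithm from one invariant: the basis graph has no directed cycle, and $t$ is its only node without an outgoing link. Under this invariant each basic solution is a mixture of at most two paths. Mixing in a path through the entering link shows that a pivot makes progress, flow conservation supplies the leaving link, and counting the possible costs bounds the number of pivots. The explicit pivot formulas of [14] remain useful for a fast implementation, but the theorem does not depend on them.

## References

[1] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin. *Network Flows*. Prentice-Hall, 1993.

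[2] A. E. Black, S. Kafer, and L. Sanità. Escaping degeneracy by following shadow edges. arXiv:2610.12130, 2026.

[3] V. Chvátal. *Linear Programming*. W. H. Freeman, 1983.

[4] W. H. Cunningham. A network simplex method. *Math. Programming*, 11:105–116, 1976.

[5] G. Handler and I. Zang. A dual algorithm for the constrained shortest path problem. *Networks*, 10:293–310, 1980.

[6] R. Hassin. Approximation schemes for the restricted shortest path problem. *Math. of Oper. Res.*, 17(1):36–42, 1992.

[7] M. Holzhauser, S. O. Krumke, and C. Thielen. A network simplex method for the budget-constrained minimum cost flow problem. arXiv:1607.02284, 2016.

[8] A. Jüttner, B. Szviatovszki, I. Mécs, and Z. Rajkó. Lagrange relaxation based method for the QoS routing problem. In *INFOCOM*, pages 859–868, 2001.

[9] T. Kitahara and S. Mizuno. A bound for the number of different basic solutions generated by the simplex method. *Math. Programming*, 137:579–586, 2013.

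[10] K. Mehlhorn and M. Ziegelmann. Resource constrained shortest paths. In *ESA*, pages 326–337, 2000.

[11] C. H. Papadimitriou and K. Steiglitz. *Combinatorial Optimization: Algorithms and Complexity*. Prentice-Hall, 1982.

[12] K. W. Ross. Randomized and past-dependent policies for Markov decision processes with multiple constraints. *Oper. Res.*, 37(3):474–477, 1989.

[13] Z. Wang and J. Crowcroft. Quality-of-service routing for supporting multimedia applications. *IEEE Journal on Selected Areas in Communications*, 14(7):1228–1234, 1996.

[14] Y. Xiao, K. Thulasiraman, and G. Xue. QoS routing in communication networks: Approximation algorithms based on the primal simplex method of linear programming. *IEEE Trans. on Computers*, 55(7):815–829, 2006.
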